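# A Tight Joint Sparsity Bound for $l_{1,\infty}$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_{1,\infty}$ norm is used in multi-task learning as a convex substitute for the number of features that the tasks use together. We determine how much joint sparsity it guarantees. Consider $m$ linear classification tasks, each with $n$ training examples and features in $[-1,1]$, that admit zero hinge loss at norm $C\ge4$. We show that the worst-case number of features needed to separate all tasks is
$$\Theta\Big(\min\big\{mn,\ C\psi+C\log(2+m/C)\big\}\Big),$$
where $\psi=C\log(en/C^2)$ if $C\le\sqrt n$, and $\psi=\sqrt n$ otherwise. The upper bound retains zero hinge loss at norm at most $2C$. The lower bound holds for linear classifiers of any norm. Hence the largest number of features needed per unit of norm is $\Theta(\sqrt n+\log m)$. Sparsification by rescaling rows gives $O(\sqrt{mn})$, and we show that it cannot do better. We also give an upper bound for non-separable data that approximately preserves every training margin.

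## 1. Introduction

The $l_{1,\infty}$ norm of a matrix adds up the largest absolute entries of its rows. When rows index features and columns index tasks, a small norm favors models in which the tasks draw on a few common features (Turlach et al., 2005; Tropp, 2006). Quattoni et al. (2009) gave a projected subgradient method for minimizing the multi-task hinge loss over an $l_{1,\infty}$ ball. They proved that the projection takes nearly linear time, and they showed experimentally that the resulting classifiers are jointly sparse.

The first of these results has reached its limit, since the projection can be computed in linear time (Condat, 2026). This paper asks for the limit of the second. If a matrix of norm $C$ fits the training data of every task, how few features suffice to fit them all?

We answer this question up to absolute constants, for features in $[-1,1]$, all $C\ge4$, and all numbers $m$ of tasks and $n$ of examples per task. At worst, one unit of norm stands for $\Theta(\sqrt n+\log m)$ features. The two terms arise from different datasets, and our upper bound shows that no dataset makes them multiply. In particular, this worst-case ratio has the same order for $e^{\sqrt n}$ tasks as for one task.

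The upper bound samples features in proportion to the row maxima of the given matrix, and then lets each task refit its own weights. Some such step is necessary. The exact minimizer over the ball can use $mn$ features when $C=4$, and methods that only rescale rows can need $\Omega(\sqrt{mn})$ features per unit of norm. All our statements concern training data.

## 2. Previous Work

Shalev-Shwartz et al. (2010) studied the trade-off between $l_1$ norm, sparsity and average loss. Shalev-Shwartz et al. (2011) bounded the number of shared features in terms of the $l_{1,\infty}$ norm for a smooth multiclass loss. A small average loss still allows entire tasks to be lost, whereas we preserve all of them. Statistical questions about shared features are treated by Negahban and Wainwright (2011) and Bairaktari et al. (2022), among others.

The closest results concern a single task. Grønlund et al. (2019) used the discrepancy theorem of Spencer (1985) to show that $O(C^2\log(2+n/C^2))$ features preserve all margins up to a constant. They also proved a matching lower bound for approximating the best margin; see also Reis and Rothvoss (2022). Our contribution is the case of many tasks. Applying their theorem to all $mn$ examples, together with Carathéodory's theorem, gives
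$$O\big(\min\{mn,\ C^2\log(2+mn/C^2)\}\big) \tag{1}$$
features, or $O(\sqrt{mn})$ per unit of norm. For example, when $C=m=n$, bound (1) is $O(n^2)$ and the true order is $n^{3/2}$. At the other extreme, $n=1$ gives a covering problem, where a logarithmic ratio is classical (Lovász, 1975).

Our analysis is related to sampling from subspaces of $L_1$ (Bourgain et al., 1989; Talagrand, 1990; Cohen & Peng, 2015). Chen and Dereziński (2021) showed that Lewis weights in dimension $n$ exceed $l_1$ sensitivities by a factor of at most $\sqrt n$. Combined with Lemma 1 below, these results would give a bound of order $C\sqrt n\log(mn)$, although we have not seen it stated. The tight bound requires removing the factor $\log n$ and making $\log m$ additive. Reis and Rothvoss (2026) removed the logarithm from $l_1$ sparsification, but their choice of coordinates depends on the matrix, while ours must serve $m$ matrices at once.

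## 3. Joint Sparsity under an $l_{1,\infty}$ Constraint

We first formulate the problem and state the main theorem. We then describe the sampling method behind the upper bound. Logarithms are natural, and $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 3.1. Formulation

A *dataset* consists of matrices $X_1,\dots,X_m\in[-1,1]^{n\times d}$, where the number of features $d$ is arbitrary. The rows of $X_k$ are the vectors $y\mathbf x$ for the labeled examples $(\mathbf x,y)$ of task $k$. For $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$, let
$$\mu_j=\max_k|W_{j,k}|,\qquad \|W\|_{1,\infty}=\sum_j\mu_j,\qquad \operatorname{rows}(W)=|\{j:\mu_j>0\}|.$$
The entries of $X_kw_k$ are the *margins* of task $k$. The matrix $W$ *separates* the dataset if all margins are positive, and it has *zero hinge loss* if all margins are at least 1.

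Define
$$\psi=\begin{cases}C\log(en/C^2),&C\le\sqrt n,\\ \sqrt n,&C>\sqrt n,\end{cases}\qquad F(C,n,m)=\min\{mn,\ C\psi+C\log(2+m/C)\}.$$
For $C\ge1$ we have $1\le\psi\le2\sqrt n$.

**Theorem 1** *Let $C\ge4$ and $m,n\ge1$.*

*(a) If a dataset has a solution with zero hinge loss and norm at most $C$, then it has one with zero hinge loss, norm at most $2C$, and $O(F(C,n,m))$ non-zero rows.*

*(b) There is a dataset that has a solution with zero hinge loss, norm at most $C$ and entries in $[0,1]$, on which every separating matrix has $\Omega(F(C,n,m))$ non-zero rows.*

The ratio quoted in the introduction follows:
$$\sup_{C\ge4}\frac{F(C,n,m)}{C}=\Theta(\sqrt n+\log m). \tag{2}$$
The upper bound uses $\psi\le2\sqrt n$. For the lower bound, take $C=\max\{4,\sqrt n\}$ to obtain the first term and $C=4$ to obtain the second.

### 3.2. A Sampling Method

Given $W$ with $\|W\|_{1,\infty}=C>0$, an integer $s\ge1$ and $\eta\in(0,1]$, proceed as follows.

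1. Draw features $J_1,\dots,J_s$ independently, with $\Pr(J_l=j)=\mu_j/C$.
2. Give feature $j$ the budget $b_j=(1+\eta)\frac Cs\,|\{l:J_l=j\}|$.
3. For each task $k$, choose $v_k$ to minimize $\|X_k(w_k-v)\|_\infty$ subject to $|v_j|\le b_j$ for all $j$.

The first two steps use only the row maxima. The third consists of $m$ independent linear programs. The output $V=[v_1,\dots,v_m]$ always satisfies
$$\operatorname{rows}(V)\le s,\qquad \|V\|_{1,\infty}\le\sum_jb_j=(1+\eta)C.$$
The following guarantee does not require separability.

**Theorem 2** *There is an absolute constant $K$ such that, for every dataset, every $W$ of norm $C>0$, and all $\epsilon>0$, $\eta\in(0,1]$ and $\delta\in(0,1)$, the following holds. If*
$$s\ge K\,\frac{C\,(\sqrt n+\log(m/\delta))}{\eta\,\epsilon},$$
*then with probability at least $1-\delta$ we have $\|X_k(w_k-v_k)\|_\infty\le\epsilon$ for all $k$.*

To return to the original ball, use $V/(1+\eta)$. The hinge loss is convex, 1-Lipschitz and equal to 1 at zero, so the loss of each example exceeds its loss under $W$ by at most $\epsilon+\eta$.

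## 4. Analysis of the Sampling Method

We begin by using duality to express the error of a task through the sampled features. This leads to an exponential tail bound, from which we derive Theorems 2 and 1(a).

### 4.1. Characterization of the error

For $X\in[-1,1]^{n\times d}$ and $q\in\mathbb R^n$, write $f_q=X^\top q$ and regard it as a function of the feature index. If $\|q\|_1\le1$ then $|f_q|\le1$. Set
$$M(q)=s\,\mathbb E|f_q(J_1)|,\qquad \hat M(q)=\sum_{l=1}^s|f_q(J_l)|,\qquad Z(X)=\max_{\|q\|_1\le1}\big(M(q)-(1+\eta)\hat M(q)\big).$$
By the definition of the budgets,
$$\frac Cs\,Z(X)=\max_{\|q\|_1\le1}\sum_j(\mu_j-b_j)|f_q(j)|. \tag{3}$$

**Lemma 1** *For every task $k$, $\|X_k(w_k-v_k)\|_\infty\le\frac CsZ(X_k)$.*

*Proof:* By the minimax theorem, with $f_q=X_k^\top q$,
$$\min_{|v_j|\le b_j}\ \max_{\|q\|_1\le1}\langle f_q,w_k-v\rangle=\max_{\|q\|_1\le1}\Big(\langle f_q,w_k\rangle-\sum_jb_j|f_q(j)|\Big).$$
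Now use $|W_{j,k}|\le\mu_j$ and (3). □

Refitting has replaced $f_q$ by the non-negative function $|f_q|$, whose variance is at most its mean. Controlling all $q$ at once requires the next estimate. For $A\in[-1,1]^{s\times n}$, $\rho\ge0$ and a uniformly random $\sigma\in\{\pm1\}^s$, let
$$R(A,\rho)=\mathbb E_\sigma\max\{\langle\sigma,Aq\rangle:\ \|q\|_1\le1,\ \|Aq\|_1\le\rho\}.$$

**Lemma 2** *For all such $A$ and $\rho$:*

*(a) $R(A,\rho)\lesssim n^{1/4}\rho^{1/2}$;*

*(b) $R(A,\rho)\lesssim\sqrt{s\log(en/h)}\,\big(1+\rho\sqrt h/s\big)$ for every $h\in[1,n]$.*

The proof is in Appendix A. Part (a) is the main technical step, since it has no logarithm and no dependence on $s$.

**Lemma 3** *There is an absolute constant $K_0$ with the following property. Suppose that either*

*(a) $r\ge K_0\sqrt n/\eta^2$, or*

*(b) $r=s/\sqrt h$, where $h\in[1,n]$ and $s\ge K_0h\log(en/h)/\eta^2$.*

*Then $\Pr\big(Z(X)>\eta r/2\big)\le\exp(-\eta^2r/64)$ for every fixed $X\in[-1,1]^{n\times d}$.*

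*Proof:* We use the localization method of Bartlett et al. (2005). For large $K_0$, the corresponding part of Lemma 2 gives
$$R(A,\rho)\le\frac{\eta}{64}(\rho+r)\qquad\text{for all }A\text{ and }\rho. \tag{4}$$
In case (a) this uses $2\sqrt{\rho r}\le\rho+r$. In case (b) the bound of Lemma 2 equals $\sqrt{h\log(en/h)/s}\,(r+\rho)$.

Let $Q=\{q:\|q\|_1\le1,\ M(q)\le r\}$ and $D=\max_{q\in Q}|M(q)-\hat M(q)|$. Let row $l$ of $A$ be column $J_l$ of $X$. Then $\|Aq\|_1=\hat M(q)\le r+D$ on the symmetric set $Q$. The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991) give
$$\mathbb ED\le2\,\mathbb E\max_{q\in Q}\Big|\sum_l\sigma_l|f_q(J_l)|\Big|\le4\,\mathbb E\max_{q\in Q}|\langle\sigma,Aq\rangle|\le4\,\mathbb ER(A,r+D).$$
By (4), $\mathbb ED\le\frac\eta{16}(2r+\mathbb ED)$, and hence $\mathbb ED\le\eta r/4$.

We now apply the inequality of Bousquet (2002). It states that if $Y=\sup_g\sum_{l\le s}g(J_l)$, over a separable class of centered functions with $|g|\le1$ and variance at most $v$, then
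$$\Pr\Big(Y>\mathbb EY+\sqrt{2u(sv+2\mathbb EY)}+u/3\Big)\le e^{-u}.$$
Take the functions $\pm(|f_q|-\mathbb E|f_q|)$ for $q\in Q$, so that $Y=D$, with $v=r/s$ and $u=\eta^2r/64$. With probability at least $1-e^{-u}$,
$$D\le\Big(\frac14+\frac{\sqrt3}8+\frac1{192}\Big)\eta r\le\frac{\eta r}2.$$

Suppose this holds, and let $\|q\|_1\le1$. If $q\in Q$, then $M(q)-(1+\eta)\hat M(q)\le\eta r/2$. Otherwise $rq/M(q)\in Q$, and homogeneity gives $\hat M(q)\ge(1-\eta/2)M(q)$. Since $(1+\eta)(1-\eta/2)\ge1$, we then have $M(q)-(1+\eta)\hat M(q)\le0$. □

### 4.2. The upper bounds

*Proof of Theorem 2:* Put $r=2\epsilon s/(\eta C)$, so that $r\ge2K(\sqrt n+\log(m/\delta))/\eta^2$. For large $K$, Lemmas 1 and 3(a) show that each task has error greater than $\epsilon$ with probability at most $\delta/m$. A union bound finishes the proof. □

To replace $\log m$ by $\log(2+m/C)$, we allow a few tasks to fail and repair them afterwards. This is the alteration idea used for covering problems (Srinivasan, 2001).

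*Proof of Theorem 1(a):* Scaling $W$ up preserves zero hinge loss, so assume $\|W\|_{1,\infty}=C$.

For the bound $mn$, minimize $\sum_j\mu_j\tau_j$ over $\tau\ge0$ subject to $X_k\operatorname{diag}(\tau)w_k=X_kw_k$ for all $k$. This linear program has $mn$ equations, and $\tau=\mathbf 1$ is feasible. A basic optimal solution gives a matrix $\operatorname{diag}(\tau)W$ with the same margins, norm at most $C$, and at most $mn$ non-zero rows.

For the other bound, run the sampling method with
$$\eta=\tfrac14,\qquad s=\big\lceil KC\big(\psi+\log(2+m/C)\big)\big\rceil,$$
where $K$ is a large absolute constant, and put $r=s/C$. Lemma 3 applies, in case (b) with $h=C^2$ if $C\le\sqrt n$, and in case (a) otherwise. Say that task $k$ *fails* if $Z(X_k)>r/8$. This has probability at most $e^{-r/1024}$. By Lemma 1, a task that does not fail has all margins at least $7/8$.

*Case $C\le\sqrt n$.* Here $\psi\ge C\ge\log C$, so $r\ge K\log(2C+m)$. With positive probability no task fails.

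*Case $C>\sqrt n$.* Let $\mathcal E_k=\{X_k^\top q:q\in\mathbb R^n\}$ and
$$t_k=\max\Big\{\sum_j(\mu_j-b_j)|f(j)|:\ f\in\mathcal E_k,\ \|f\|_\infty\le1\Big\}.$$
Consider the compact convex set $\{X_k(v+u):|v_j|\le b_j\text{ for all }j,\ \|u\|_1\le t_k\}$. Its support function at $q$ is
$$\sum_jb_j|f_q(j)|+t_k\|f_q\|_\infty\ \ge\ \sum_j\mu_j|f_q(j)|\ \ge\ \langle q,X_kw_k\rangle .$$
Thus the set contains $X_kw_k$. By passing to a basic solution, we may take $u$ to have at most $n$ non-zero entries. A failed task can therefore recover its original margins at a cost of at most $n$ additional rows and $t_k$ additional norm.

It remains to bound $t_k$. By Auerbach's lemma, $(\mathcal E_k,\|\cdot\|_\infty)$ has a basis of unit vectors whose coordinate functionals have norm 1. Let $X_k'\in[-1,1]^{n\times d}$ have these vectors as rows, padded with zero rows. Every $f$ in the definition of $t_k$ equals $(X_k')^\top q$ for some $q$ with $\|q\|_1\le n$. Hence (3) gives $t_k\le nZ(X'_k)/r$.

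Applying Lemma 3(a) with $\lambda r$ in place of $r$ gives $\Pr(t_k>\lambda n/8)\le e^{-\lambda}$ for all $\lambda\ge1$. So $\mathbb E(n+t_k)^2\lesssim n^2$, and by the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{k\text{ fails}}(n+t_k)\lesssim mn\,e^{-r/2048}\le Cn\,e^{-K\sqrt n/2048}.$$
For large $K$ this expectation is at most $C/2$. Fix a sample for which the sum is at most $C/2$, and repair all failed tasks.

In both cases we have a matrix with at most $s+C/2$ non-zero rows, norm at most $5C/4+C/2=7C/4$, and margins at least $7/8$. Multiplying it by $8/7$ completes the proof. □

## 5. Worst-Case Datasets

The lower bound combines two constructions. The first uses biased random signs, as do lower bounds for boosting (Freund, 1995; Klein & Young, 1999). We need a version that excludes sparse separators with arbitrary real weights.

**Lemma 4** *There is an absolute constant $K_1\ge1$ such that the following holds for every $C\ge4$ and every integer $s\ge C^2$. Some task with $d=32s$ features and at most $K_1C^2e^{10s/C^2}$ examples has zero hinge loss at $w=(C/d)\mathbf 1$, but is not separated by any vector with at most $s$ non-zero entries.*

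*Proof:* Put $\beta=2/C$ and $x=s/C^2\ge1$. Let $P$ be the distribution on $\{\pm1\}^d$ with independent coordinates of mean $\beta$. For $v$ with at most $s$ non-zero entries, let $H_v=\{z:\langle v,z\rangle\le0\}$.

Under the uniform distribution $P_0$ we have $P_0(H_v)\ge1/2$. Restrict both distributions to $s$ coordinates containing the support of $v$. There $\sum_zP_0(z)^2/P(z)=(1-\beta^2)^{-s}$, so the Cauchy–Schwarz inequality gives
$$P(H_v)\ge\tfrac14(1-\beta^2)^s\ge\tfrac14e^{-8x}.$$

Let $\mathcal G=\{z:\langle w,z\rangle\ge1\}$. By Hoeffding's inequality,
$$P(\mathcal G^c)\le e^{-d\beta^2/8}=e^{-16x}\le\tfrac18e^{-8x}.$$
Thus $P(H_v\mid\mathcal G)\ge\alpha:=e^{-8x}/8$ for every such $v$.

Halfspaces through the origin have VC dimension at most $d$. The $\epsilon$-net theorem (Blumer et al., 1989) therefore provides $O((d/\alpha)\log(2/\alpha))$ points of $\mathcal G$ that meet every such halfspace of conditional probability at least $\alpha$. Take these points as the rows of the task's matrix. Their number is $O(C^2x^2e^{8x})=O(C^2e^{10x})$. □

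The second construction is the standard gap example for set cover (Vazirani, 2001).

**Lemma 5** *For every integer $a\ge1$ there are $2^a-1$ tasks, with one example each, that have a solution with zero hinge loss, norm less than 2 and entries in $[0,1]$, but need $a$ features to be separated.*

*Proof:* Index both tasks and features by the non-zero vectors of $\mathbb F_2^a$. In task $k$, feature $j$ has value $\langle j,k\rangle\bmod2\in\{0,1\}$. Each example contains $2^{a-1}$ ones, so the matrix with all entries $2^{1-a}$ has zero hinge loss and norm less than 2. Any set of fewer than $a$ features is orthogonal to some $k\neq0$, and that task has margin zero. □

*Proof of Theorem 1(b):* Datasets can be placed side by side, with disjoint tasks and disjoint features, and with zeros elsewhere. Their norms add, and so do the numbers of features they need. We can also repeat examples and tasks to reach exactly $n$ and $m$.

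First take $t=\min\{m,\lfloor C/2\rfloor\}$ copies of Lemma 5, with $a=\lfloor\log_2(1+m/t)\rfloor$. This uses at most $m$ tasks and norm at most $C$. It needs $ta$ features, where
$$ta\gtrsim\min\{m,C\},\qquad\text{and}\qquad ta\gtrsim C\log(2+m/C)\ \text{ if }m>C. \tag{5}$$

Next we give a dataset that needs
$$\Omega(\min\{mn,C\psi\}) \tag{6}$$
features. Put $c=\sqrt{n/(K_1e^{30})}$. If $c<4$, then $n$ and $\psi$ are bounded, and (5) suffices. So assume $c\ge4$.

For $4\le C'\le c$, apply Lemma 4 with norm $C'$ and
$$s=\Big\lfloor\frac{C'^2}{10}\log\frac{n}{K_1C'^2}\Big\rfloor\ge C'^2 .$$
This gives one task with at most $n$ examples that needs $\Omega(C'^2\log(en/C'^2))$ features. If $C\le c$, the choice $C'=C$ proves (6). If $C>c$, take $\min\{m,\lfloor C/c\rfloor\}$ copies with $C'=c$. Each needs $\Omega(n)$ features, so together they need $\Omega(\min\{mn,C\sqrt n\})$, which again proves (6).

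Finally, if $m\le C$ then $\log(2+m/C)\lesssim\psi$, so (6) is $\Omega(F)$. If $m>C$, the larger of (5) and (6) is $\Omega(F)$. All weights used lie in $[0,1]$. □

## 6. Limits of Other Approaches

We consider three other ways of seeking a sparse solution.

**Solving the constrained problem exactly.** Let $N=mn$ and $d=N$. Split the rows of $\frac{N}{4(N+1)}(\mathbf 1\mathbf 1^\top+I)$ into $m$ tasks. The matrix with all entries $4/N$ has norm 4 and zero hinge loss.

For any $W$ of norm at most 4, example $i$ has margin at most $\frac{N}{4(N+1)}(4+\mu_i)$. Zero hinge loss thus forces $\mu_i\ge4/N$ for every $i$. So every minimizer over the ball of radius 4 uses all $mn$ features, although a single row with entries $4+4/N$ has zero hinge loss. Some increase of the norm is therefore necessary in Theorem 1(a).

**Rescaling rows.** The methods behind (1) return a matrix of the form $\operatorname{diag}(\tau)W$. Apply Theorem 1(b) to one task with $mn$ examples and $C=\max\{4,\sqrt{mn}\}$, obtaining a solution $w$. Split the examples into $m$ tasks and let $W=[w,\dots,w]$, which has norm at most $C$.

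All columns of $\operatorname{diag}(\tau)W$ are equal. If this matrix separates the $m$ tasks, its column separates the original task, so it has $\Omega(mn)=\Omega(C\sqrt{mn})$ non-zero rows. Row rescaling therefore cannot guarantee a better ratio than (1).

**Changing the relaxation.** Let $\phi$ be any convex function on $[-1,1]^{d\times m}$ with $\phi\le\operatorname{rows}$. It is well known that $\phi(W)\le\|W\|_{1,\infty}$. Indeed, keep row $j$ with probability $\mu_j$, divide it by $\mu_j$ if it is kept, and apply Jensen's inequality.

The solutions in Theorem 1(b) lie in this box, so they satisfy $\phi(W)\le C$. By (2), every such relaxation can underestimate the number of features needed by a factor $\Omega(\sqrt n+\log m)$.

## 7. Conclusion

For bounded features and $C\ge4$, we have determined up to absolute constants how many shared features are needed to separate tasks that admit zero hinge loss at $l_{1,\infty}$ norm $C$. The worst ratio of features to norm is $\Theta(\sqrt n+\log m)$. Sampling by row maxima and refitting each task achieves this ratio, and no convex lower bound on the row count over the unit box has a better one. We have not determined the optimal dependence on $\eta$ in Theorem 2.

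## A. Appendix: Proof of Lemma 2

Assume $A\ne0$ and $\rho>0$, since otherwise there is nothing to prove. Let
$$\mathcal P=\{Aq:\|q\|_1\le1\},\qquad T=\{y\in\mathcal P:\|y\|_1\le\rho\},\qquad L(\kappa)=\log(en/\kappa).$$
For an integer $1\le\kappa\le n$, a *$\kappa$-partition* is a partition into $\exp(O(\kappa L(\kappa)))$ cells. We construct two kinds of $\kappa$-partition. One controls a given set of coordinates, and the other controls the coordinates of small Lewis weight. The logarithm is avoided by letting the threshold between the two groups depend on $\kappa$.

### A.1. A partition by sampling columns

This step is Maurey's argument (Pisier, 1981). Let $\mathcal N_\kappa$ be the set of averages of $\kappa$ signed columns of $A$, with repetition allowed. Then $|\mathcal N_\kappa|\le\binom{2n+\kappa-1}{\kappa}\le(3en/\kappa)^\kappa$.

Every $y\in\mathcal P$ is a convex combination of signed columns. Averaging $\kappa$ independent draws from this combination gives a random $\bar y\in\mathcal N_\kappa$ such that, for every coordinate $l$,
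$$\mathbb E\bar y_l=y_l,\qquad \mathbb E(\bar y_l-y_l)^2\le1/\kappa,\qquad\mathbb E(\bar y_l-y_l)^4\lesssim1/\kappa^2. \tag{7}$$

Given a set $I$ of coordinates, assign each $y\in T$ to a nearest point of $\mathcal N_\kappa$ in the $l_4$ distance on $I$. This is a $\kappa$-partition of $T$. Any $y,y'$ in the same cell satisfy
$$\|(y-y')_I\|_4\lesssim|I|^{1/4}\kappa^{-1/2},\qquad\|(y-y')_I\|_2\lesssim\rho^{1/3}|I|^{1/6}\kappa^{-1/3}. \tag{8}$$
The first bound follows from (7). The second follows from the first and Hölder's inequality $\|z\|_2\le\|z\|_1^{1/3}\|z\|_4^{2/3}$.

### A.2. A partition by Lewis weights

Let $\mathcal E$ be the column space of $A$, let $n'\le n$ be its dimension, and let $B=\{y\in\mathcal E:\|y\|_1\le1\}$. Ignore coordinates that vanish on all of $\mathcal E$. For a positive probability vector $\nu$, define $|y|_\nu^2=\sum_ly_l^2/\nu_l$.

**Lemma 6** *There is a positive probability vector $\nu$ such that, for every $\lambda\ge1$, the set $B$ can be partitioned into $\exp(O(n\log(e\lambda)/\lambda^2))$ cells of $|\cdot|_\nu$-diameter at most $\lambda$.*

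*Proof:* We choose $\nu$ by the change of density of Lewis (1978). Let the columns of $U$ be a basis of $\mathcal E$, let $u_l\neq0$ be its rows, and put $\Gamma(\nu)=\sum_lu_lu_l^\top/\nu_l$. The determinant of $\Gamma$ tends to infinity at the boundary of the simplex, so it has a positive minimizer $\nu$.

The optimality condition says that $u_l^\top\Gamma^{-1}u_l/\nu_l^2$ does not depend on $l$. Multiplying by $\nu_l$ and summing shows that the common value is $n'$. Hence, if $g$ is a standard Gaussian vector of the Euclidean space $(\mathcal E,|\cdot|_\nu)$, each $\gamma_l=g_l/\nu_l$ has distribution $N(0,n')$.

Let $B_\lambda=\{y\in B:|y|_\nu\le\lambda\}$ and $a=2\sqrt{n'\log\lambda}$. For $y\in B_\lambda$,
$$\langle g,y\rangle_\nu=\sum_l\gamma_ly_l\le a+\sum_l(|\gamma_l|-a)_+|y_l|\le a+\lambda\Big(\sum_l\nu_l(|\gamma_l|-a)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|\gamma_l|-a)_+^2\le n'e^{-a^2/(2n')}=n'/\lambda^2$, the Gaussian width $\mathbb E\max_{y\in B_\lambda}\langle g,y\rangle_\nu$ is $O(\sqrt{n\log(e\lambda)})$.

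Sudakov's inequality (Ledoux & Talagrand, 1991) states that a set of Gaussian width $\omega$ can be covered by $\exp(O(\omega^2/\xi^2))$ Euclidean balls of radius $\xi$. A subset of $B$ with diameter at most $\lambda$ lies in $2B_\lambda$ after we subtract one of its points. It can therefore be split into $\exp(O(n\log(e\lambda)/\lambda^2))$ sets of diameter at most $\lambda/2$.

Start at a scale $2^i\lambda$ that exceeds the diameter of $B$, and split repeatedly until the diameter is at most $\lambda$. The logarithm of the number of cells is at most a constant times
$$\sum_{i\ge1}\frac{n\log(e2^i\lambda)}{4^i\lambda^2}\lesssim\frac{n\log(e\lambda)}{\lambda^2}.\qquad\square$$

Since $T\subseteq\rho B$, taking $\lambda=\sqrt{n/\kappa}$ gives a $\kappa$-partition of $T$ in which any $y,y'$ in the same cell satisfy
$$|y-y'|_\nu\le\rho\sqrt{n/\kappa}. \tag{9}$$

### A.3. Chaining

Suppose that for $\kappa=1,2,4,\dots,\kappa_*\le n$ we have $\kappa$-partitions of $T$ with $l_2$ diameters at most $\Delta_\kappa$. Suppose also that $\Delta_\kappa$ is non-increasing and that $\|y\|_2\lesssim\Delta_1$ on $T$. Let $\pi_\kappa(y)$ be a fixed point of the cell containing $y$.

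The increments $\pi_{2\kappa}(y)-\pi_\kappa(y)$ have length at most $2\Delta_\kappa$ and take $\exp(O(\kappa L(\kappa)))$ values. For $N$ vectors $z$ of length at most $\Delta$, we have $\mathbb E\max_z\langle\sigma,z\rangle\le\Delta\sqrt{2\log N}$. Applying this to $\pi_1$ and to each increment gives
$$\mathbb E\max_{y\in T}\langle\sigma,\pi_{\kappa_*}(y)\rangle\lesssim\sum_{\kappa=1,2,4,\dots,\kappa_*}\sqrt{\kappa L(\kappa)}\,\Delta_\kappa. \tag{10}$$
In each part of the lemma we bound this sum and then the remainder $y-\pi_{\kappa_*}(y)$.

*Proof of Lemma 2(a):* At scale $\kappa$, set
$$t=\rho\,n^{3/4}\kappa^{-1/4},\qquad I=\{l:\nu_l>1/t\},$$
so that $|I|\le t$. The common refinement of the partitions in (8) and (9) is again a $\kappa$-partition. Since $\|z_{I^c}\|_2\le t^{-1/2}|z|_\nu$, two points in the same cell satisfy
$$\|y-y'\|_2\lesssim\rho^{1/3}t^{1/6}\kappa^{-1/3}+\rho\sqrt{\frac{n}{\kappa t}}=2\rho^{1/2}n^{1/8}\kappa^{-3/8}.$$
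Let $\Delta_\kappa$ be a suitable constant multiple of the last expression. On $T$ we have $\|y\|_\infty\le1$, so $\|y\|_2\le\sqrt\rho\lesssim\Delta_1$.

Let $\kappa_*$ be the power of two in $(n/2,n]$. The sum in (10) is at most a constant times
$$\rho^{1/2}n^{1/4}\sum_\kappa(\kappa/n)^{1/8}\sqrt{\log(en/\kappa)}\lesssim\rho^{1/2}n^{1/4}.$$

The remainder lies in $\mathcal E$ and has length at most $\Delta_{\kappa_*}$. The orthogonal projection of $\sigma$ onto $\mathcal E$ has expected length at most $\sqrt n$. So the remainder contributes at most $\sqrt n\,\Delta_{\kappa_*}\lesssim\rho^{1/2}n^{1/4}$. □

*Proof of Lemma 2(b):* Use (8) with $I=\{1,\dots,s\}$, so that $\Delta_\kappa$ is a constant times $\rho^{1/3}s^{1/6}\kappa^{-1/3}$. Hölder's inequality also gives $\|y\|_2\lesssim\Delta_1$ on $T$. Let $\kappa_*$ be the power of two in $(h/2,h]$. Since $L(\kappa)\le L(h)(1+\log(h/\kappa))$, the sum in (10) is at most a constant times
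$$\rho^{1/3}(sh)^{1/6}\sqrt{L(h)}=\sqrt{sL(h)}\Big(\frac{\rho\sqrt h}{s}\Big)^{1/3}\le\sqrt{sL(h)}\Big(1+\frac{\rho\sqrt h}s\Big).$$

For the remainder we apply Maurey's argument to a localized convex hull, as in Bellec (2019). The vector $z=(y-\pi_{\kappa_*}(y))/2$ lies in $\mathcal P$. By (8), $\|z\|_2\le s^{1/4}\|z\|_4\lesssim\sqrt{s/\kappa_*}$. Its random approximation $\bar z\in\mathcal N_{\kappa_*}$ from (7) therefore satisfies $\mathbb E\|\bar z\|_2^2\lesssim s/\kappa_*$. For every $\sigma$,
$$\langle\sigma,z\rangle=\mathbb E_{\bar z}\langle\sigma,\bar z\rangle\lesssim\sqrt{\frac{s}{\kappa_*}}\ \max_{0\ne u\in\mathcal N_{\kappa_*}}\frac{|\langle\sigma,u\rangle|}{\|u\|_2}.$$
The right side does not depend on $y$, and the maximum has expectation $O(\sqrt{\kappa_*L(\kappa_*)})$. The remainder thus contributes $O(\sqrt{sL(h)})$. □
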